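# Order-optimal uncertainty sets for robust counterpart optimization: independent bounded parameters with unknown probability distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty set is fixed before the solution is known. A robust counterpart with probabilistic guarantee $\epsilon$ may therefore reject solutions whose worst-case probability of constraint violation is far below $\epsilon$. We ask how small this gap can be made by choosing the set well. The setting is one linear constraint with $n$ independent perturbations $\xi_j\in[-1,1]$ satisfying $|\mathbf E[\xi_j]|\le\mu_j<1$. We prove that a conditional value-at-risk set loses a factor of only $O(\sqrt{\ln(1/\epsilon)})$ in probability, uniformly in $n$ and in the $\mu_j$. If the $\mu_j$ have a common value $\mu$, $\epsilon$ is small, and $n\ge4\ln(2/\epsilon)/(1-\mu)$, then every safe convex approximation loses a factor of this order. In the same regime, the Chernoff bound loses a factor of order at least $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$, even when applied *a posteriori*. For symmetric perturbations and large $n$, the optimal order changes to $\ln(1/\epsilon)$. The constants in the main bounds are explicit but large.

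## 1. Introduction

Robust counterpart optimization replaces an uncertain constraint by the requirement that it hold throughout an uncertainty set. The interval set of Soyster (1973) excludes violation entirely. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) introduced smaller sets with *a priori* bounds on the probability of violation. Bounds computed *a posteriori*, for a given solution, are usually smaller (Paschalidis et al., 2008; Li et al., 2012; Bertsimas et al., 2021), and Li and Floudas (2014) used them to resize the set iteratively. Guzman et al. (2016) tightened both kinds of bound for five norm-based sets and extended them to parameters whose means are known only within a range. In their planning example, the *a priori* bound for the interval + ellipsoidal set nearly coincided with its *a posteriori* analogue.

That observation raises a question. If the uncertainty set may have any shape, how closely can an *a priori* guarantee track the exact *a posteriori* probability, for all solutions at once?

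The closest earlier result is due to Nemirovski and Shapiro (2006). They showed that conditional value-at-risk (CVaR) gives the least conservative convex approximation among those built from a generating function; see also Ben-Tal et al. (2009). That comparison neither covers all convex approximations nor bounds the loss in probability. Deo and Murthy (2025) studied the conservatism of safe approximations asymptotically, as the reliability level of a given model tends to one. Among tail inequalities, Bentkus (2004) obtained bounds that are sharp within a constant at lattice points for summands of equal range, and Talagrand (1995) recovered the missing factor in Hoeffding's inequalities when the summands are small relative to the standard deviation. More recently, Ling (2026) solved the extremal tail problem for nonnegative summands without upper bounds, and Pafis (2026) compared Chernoff bounds with half-space depth for convex bodies, with a factor depending on the dimension. The present question involves arbitrary weights, arbitrary thresholds, and a dimension-free comparison.

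We answer it up to absolute constants. Put $L:=\ln(1/\epsilon)$. For independent bounded parameters with bounded means, a CVaR set loses a factor $O(\sqrt L)$ (Theorem 1). For a common bound on the means, small $\epsilon$, and sufficiently many parameters, no convex approximation achieves a smaller order (Theorem 2). The set itself is a standard construction. To our knowledge, the bound on its loss and the matching lower bound are new. We also show that the optimal order under symmetry is $L$, and we give lower bounds on the loss of the Chernoff bound and of the five norm-based sets.

## 2. Background

We consider a single constraint and omit its index:
$$\sum_j a_jx_j+\sum_{j=1}^n\xi_j\hat a_jx_j\le b .$$
With $c_j:=\hat a_jx_j$ and $h:=b-\sum_ja_jx_j$, a solution is described by the pair $(c,h)$, and it violates the constraint when $c^\top\xi>h$. The $\xi_j$ are always independent and supported in $[-1,1]$. Following Guzman et al. (2016), we distinguish two classes of distributions:

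- $\mathcal P_\mu$, in which $|\mathbf E[\xi_j]|\le\mu_j$ for given $\mu_j\in[0,1)$. The case of known means is $\mathcal P_0$.
- $\mathcal P_{\rm sym}$, in which each $\xi_j$ is symmetric about $0$.

For a class $\mathcal P$, the exact *a posteriori* probability is
$$p(c,h):=\sup_{\mathcal P}\Pr\{c^\top\xi>h\}.$$

Let $0<\epsilon<1$. A set $\mathcal C\subset\mathbb R^{n+1}$ of accepted pairs is **$\epsilon$-safe** if $p\le\epsilon$ on $\mathcal C$. Its **gap** is
$$\kappa(\mathcal C):=\sup_{(c,h)\notin\mathcal C}\frac{\epsilon}{p(c,h)}, \tag{1}$$
where $\epsilon/0=\infty$. A safe set with gap $\kappa$ accepts every solution with $p<\epsilon/\kappa$ and none with $p>\epsilon$.

The robust counterpart with compact uncertainty set $U$ accepts the pairs satisfying
$$\sigma_U(c):=\max_{\xi\in U}c^\top\xi\le h .$$
These pairs form a convex set. We call $U$ safe if this set is safe, and we write $\kappa(U)$ for its gap.

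## 3. Preliminaries

Fix $(c,h)$ and the class $\mathcal P_\mu$, and define
$$w_j:=|c_j|,\qquad s:=\frac{\|c\|_1-h}{2},\qquad q_j:=\frac{1-\mu_j}{2},\qquad \omega_j:=\frac{q_j}{1-q_j}\le1 .$$
Put $Y_j:=(1-\xi_j\operatorname{sgn}c_j)/2$, with $\operatorname{sgn}0:=1$. Then $\mathcal P_\mu$ corresponds to independent $Y_j\in[0,1]$ with $q_j\le\mathbf E[Y_j]\le1-q_j$, and violation is the event
$$\sum_jw_jY_j<s. \tag{2}$$
In particular, $p=0$ if $s\le0$. For the rest of this section, $s>0$.

Let $B_j$ be independent Bernoulli variables with means $q_j$, and set
$$Z:=\sum_jw_jB_j,\qquad F(t):=\Pr\{Z<t\},\qquad G(t):=\mathbf E[(t-Z)_+]=\int_{-\infty}^tF(y)\,dy,$$
$$Q:=\inf_{t>s}\frac{G(t)}{t-s}. \tag{Q}$$
The bound (Q) is classical (Bentkus, 2004; Pinelis, 2014). We require four lemmas, of which the first is known and goes back to Hoeffding (1963).

**Lemma 1.** *For every distribution in $\mathcal P_\mu$ and every $t$, $\mathbf E[(t-\sum_jw_jY_j)_+]\le G(t)$. Moreover, $0<F(s)\le p\le Q\le1$.*

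*Proof.* The function inside the expectation is convex and nonincreasing in each $Y_j$. Replacing $Y_j$ by a Bernoulli variable with the same mean, and then lowering that mean to $q_j$, cannot decrease the expectation. Markov's inequality gives $p\le Q$. The choice $Y=B$ gives $p\ge F(s)\ge\Pr\{Z=0\}>0$, and $t\to\infty$ gives $Q\le1$. $\square$

The natural scale at the threshold is the mean shortfall $M$. We use it to single out the large weights:
$$M:=\frac{G(s)}{F(s)}>0,\qquad H:=\{j:w_j>M/2\},\qquad\Lambda:=\sum_{j\in H}\omega_j .$$
The next lemma bounds $\Lambda$ independently of $n$. Its proof adapts the entropy argument for Chang's inequality (Impagliazzo et al., 2014).

**Lemma 2.** $\Lambda\le1024\ln(5/F(s))$.

*Proof.* Let $X:=s-Z$. Define $\varphi(y):=0$ for $y\le0$ and $\varphi(y):=1+\min\{y/M,4\}$ for $y>0$. Then $\varphi$ is nondecreasing, $\varphi\le5$, and
$$F(s)\le\mathbf E[\varphi(X)]\le F(s)+G(s)/M=2F(s).$$

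Fix $j\in H$. The difference $\varphi(X)-\varphi(X-w_j)$ is nonnegative. When $0<X\le4M$, it is at least $1$ if $X\le w_j$ and equals $w_j/M>1/2$ otherwise. Furthermore,
$$\Pr\{B_j=0,\ X>0\}\ge(1-q_j)F(s)\ge\frac{F(s)}2,\qquad\Pr\{X>4M\}\le\frac{G(s)}{4M}=\frac{F(s)}4 .$$
Conditioning on the other coordinates therefore gives
$$\mathbf E[(q_j-B_j)\varphi(X)]=q_j\,\mathbf E\big[\mathbf 1_{\{B_j=0\}}\big(\varphi(X)-\varphi(X-w_j)\big)\big]\ge\frac{q_jF(s)}8. \tag{3}$$

Let $\mathbf E'$ denote expectation with respect to the density $\varphi(X)/\mathbf E[\varphi(X)]$, which is at most $5/F(s)$. Put $\lambda:=\sum_{j\in H}q_j$ and $K:=\sum_{j\in H}B_j$. Summing (3) yields $\mathbf E'[\lambda-K]\ge\lambda/16$. With $\tau=1/16$,
$$e^{\lambda/256}\overset{1}{\le}\mathbf E'\big[e^{\tau(\lambda-K)}\big]\overset{2}{\le}\frac5{F(s)}e^{\lambda(\tau-1+e^{-\tau})}\le\frac5{F(s)}e^{\lambda/512},$$
where relation 1 is Jensen's inequality and relation 2 uses the density bound and independence. Hence $\lambda\le512\ln(5/F(s))$. Finally, $\Lambda\le2\lambda$. $\square$

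The third lemma shows that a large increase of $F$ just above $s$ can only come from the large weights. The exchange in its proof is that of Keller and Klein (2019, Lemma 1.13). Here it is restricted to outcomes with no large weight active, and then integrated over the crossing level.

**Lemma 3.** *For $0<d\le M/4$, let $E_d:=\{Z<s+d,\ B_j=1\text{ for some }j\in H\}$. Then*
$$Q\le\Big(\frac Md+5\Big)F(s)+\Pr(E_d). \tag{4}$$

*Proof.* Let $E':=\{s\le Z<s+d,\ B_j=0\text{ for all }j\in H\}$. Taking $t=s+d$ in (Q) gives
$$Q\le\frac{G(s)}d+F(s+d)\le\frac MdF(s)+F(s)+\Pr(E')+\Pr(E_d).$$
It remains to prove that $\Pr(E')\le4F(s)$.

Fix $u\ge d$. Consider outcomes $v,v'\in\{0,1\}^n$ with $v\in E'$ and $Z(v')<s-u-M/2$, and put
$$D_k:=\sum_{j\le k}w_j(v_j-v'_j).$$
Then $D_0=0$ and $D_n>u$. Every upward step is at most $M/2$, because $v$ vanishes on $H$. At the first index $k$ with $D_k\ge u$, we thus have $D_k<u+M/2$.

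Exchange the first $k$ coordinates of $v$ and $v'$. The new outcomes have $Z$-values
$$Z(v)-D_k<s+d-u,\qquad Z(v')+D_k<s .$$
The exchange preserves the product of the two probabilities. It is injective, since $k$ is the first index at which the partial sums of the new pair are at most $-u$. Therefore
$$\Pr(E')\,F(s-u-M/2)\le F(s+d-u)\,F(s).$$
Integrating over $u\ge d$ gives $\Pr(E')\,G(s-d-M/2)\le G(s)F(s)$. Since
$$G(s-d-M/2)\ge G(s)-(d+M/2)F(s)\ge G(s)/4,$$
the claim follows. $\square$

The last lemma contains the main step. An adversary who is not bound by symmetry can move the outcomes in $E_d$ across the threshold, and balancing the cost of doing so against the term $M/d$ produces a square root.

**Lemma 4.** *We have $Q\le(9+\Lambda)F(s)$ and $Q\le13\sqrt{1+\Lambda}\;p$. Consequently,*
$$Q\le2060\ln(4000/Q)\,F(s), \tag{5}$$
$$Q\le600\sqrt{\ln(4000/Q)}\;p. \tag{6}$$

*Proof.* First take $d=M/4$. For $j\in H$,
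$$\Pr\{B_j=1,\ Z<s+d\}=\omega_j\Pr\{B_j=0,\ Z<s+d-w_j\}\le\omega_jF(s).$$
Thus $\Pr(E_d)\le\Lambda F(s)$, and (4) gives the first inequality.

For the second, put
$$\beta:=\sqrt{1+\Lambda},\qquad d:=\frac M{4\beta},\qquad\gamma:=\frac1{2\beta}.$$
We construct independent variables $Y_j$. For $j\notin H$, let $Y_j$ be distributed as $B_j$. For $j\in H$, put $\delta_j:=d/w_j<1/(2\beta)$ and let
$$Y_j=\begin{cases}1&\text{with probability }(1-\gamma)q_j,\\ 1-\delta_j&\text{with probability }\gamma q_j/(1-\delta_j),\\ 0&\text{otherwise.}\end{cases}$$
Since $\delta_j/(1-\delta_j)\le1/\beta$,
$$\frac{\Pr\{Y_j=0\}}{1-q_j}=1-\frac{\gamma\omega_j\delta_j}{1-\delta_j}\ge1-\frac{\omega_j}{2\beta^2}>0. \tag{7}$$
The distribution is therefore well defined. It has $\mathbf E[Y_j]=q_j$, so it belongs to $\mathcal P_\mu$. The product of the ratios (7) over any subset of $H$ is at least $1-\Lambda/(2\beta^2)\ge1/2$.

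For each $v\in E_d$, choose an index $j(v)\in H$ with $v_{j(v)}=1$. Consider the event that $Y$ has the same zero coordinates as $v$ and that $Y_{j(v)}=1-\delta_{j(v)}$. We have $\Pr\{Y_j>0\}\ge q_j$ for every $j$, and $\Pr\{Y_j=1-\delta_j\}\ge\gamma q_j$ for $j\in H$. The event thus has probability at least $(\gamma/2)\Pr\{B=v\}$. On it,
$$\sum_jw_jY_j\le Z(v)-d<s .$$
These events are disjoint for distinct $v$, so $p\ge\Pr(E_d)/(4\beta)$. By (4) and $F(s)\le p$,
$$Q\le(4\beta+5)p+4\beta p\le13\beta p .$$

Finally, let $\ell:=\ln(5/F(s))\ge\ln5$. Lemma 2 gives $Q\le1030\,\ell F(s)$ and $1+\Lambda\le1025\,\ell$. The inequality $\ln y\le2\sqrt y/e$ then gives $Q\le1700\sqrt{F(s)}$, whence $\ell\le2\ln(4000/Q)$. Substitution proves (5) and (6). $\square$

## 4. *A Priori* Bounds

The results are arranged according to the information available on the parameters.

### 4.1. Bounded parameters with bounded or known means

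Let $\eta_j:=1-2B_j$, so that $\eta_j=\pm1$ and $\mathbf E[\eta_j]=\mu_j$. Define the polytope
$$U_\epsilon:=\Big\{\xi:\ |\xi_j|\le\mathbf E[D\eta_j]\ \ \forall j,\ \text{ for some }D=D(\eta)\text{ with }0\le D\le1/\epsilon,\ \mathbf E[D]=1\Big\}.$$
For $\mu=0$, this is a zonoid trimmed region (Koshevoy and Mosler, 1997) of the uniform distribution on the vertices of the cube. The correspondence between such sets and CVaR is described by Bertsimas and Brown (2009).

**Theorem 1.** *For every $n$, every $\mu\in[0,1)^n$, and every $0<\epsilon<1$, the set $U_\epsilon$ is $\epsilon$-safe for $\mathcal P_\mu$, and*
$$\kappa(U_\epsilon)\le\min\Big\{600\sqrt{\ln(4000/\epsilon)},\ 13\sqrt{n+1}\Big\}.$$

*Proof.* Let $R:=\sum_jw_j\eta_j=\|c\|_1-2Z$. The standard CVaR identity (Rockafellar and Uryasev, 2002), which here is linear programming duality, states that
$$\max_{0\le D\le1/\epsilon,\ \mathbf E[D]=1}\mathbf E[DR]=\min_\tau\Big\{\tau+\frac1\epsilon\mathbf E[(R-\tau)_+]\Big\}.$$
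The left side is an upper bound on $\sigma_{U_\epsilon}(c)$. It is attained by a $D$ that is a nondecreasing function of $R$, and hence of each $\eta_j$. For this $D$ we have $\mathbf E[D\eta_j]\ge\mu_j\ge0$. The point $\xi_j=\operatorname{sgn}(c_j)\mathbf E[D\eta_j]$ therefore lies in $U_\epsilon$ and attains the bound. Substituting $\tau=\|c\|_1-2t$ shows that
$$\sigma_{U_\epsilon}(c)\le h\iff t-G(t)/\epsilon\ge s\ \text{ for some }t. \tag{8}$$

Suppose that $(c,h)$ is accepted. If $s\le0$, then $p=0$. If $s>0$, then $G(s)>0$, so the $t$ in (8) exceeds $s$ and $Q\le\epsilon$. Lemma 1 gives $p\le\epsilon$.

Suppose that $(c,h)$ is rejected. Taking $t=0$ in (8) shows that $s>0$, and taking all $t>s$ shows that $Q\ge\epsilon$. By (6),
$$p\ge\frac{Q}{600\sqrt{\ln(4000/Q)}}\ge\frac{\epsilon}{600\sqrt{\ln(4000/\epsilon)}} .$$
Since $\Lambda\le n$, Lemma 4 also gives $p\ge\epsilon/(13\sqrt{n+1})$. $\square$

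**Example 1.** Take $n=12$, $\mu=0$, and $\epsilon=0.05$. Bounds (GMF2) and (GMF2′) of Guzman et al. (2016) give $\Gamma\approx8.10$ for the interval + polyhedral set and $\Omega\approx2.34$ for the interval + ellipsoidal set. For $c=(1,\dots,1)$, both sets require $h\ge8.10$, to two decimals. The best $204.8$ of the $4096$ sign vectors give
$$\sigma_{U_\epsilon}(c)=\frac{12+12\cdot10+66\cdot8+125.8\cdot6}{204.8}\approx6.91 .$$
If six entries of $c$ equal $1$ and the others vanish, the two norm-based sets require $6$ and $5.73$, respectively, while $U_\epsilon$ requires $4.625$.

The next theorem applies to all uncertainty sets and, more generally, to all convex approximations.

**Theorem 2.** *Given that $\mu_j=\mu\in[0,1)$ for all $j$, that $\epsilon\le e^{-2}$, and that $n\ge4\ln(2/\epsilon)/(1-\mu)$, every convex set $\mathcal C$ that is $\epsilon$-safe for $\mathcal P_\mu$ satisfies*
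$$\kappa(\mathcal C)\ge\frac{\sqrt{\ln(1/\epsilon)}}{54}.$$

*Proof.* Write $q$ and $\omega$ for the common values of $q_j$ and $\omega_j$, and let
$$f(k):=\Pr\{B_1+\dots+B_k\le1\}=(1-q)^k(1+k\omega).$$
Let $N\ge1$ be the largest integer with $f(N)>\epsilon$, and put $\rho:=N\omega$. We record three facts:
$$N\le n,\qquad f(N)\le2\epsilon,\qquad 1+\rho\ge L. \tag{9}$$
The first follows from $f(k)\le e^{-kq}(1+2kq)\le2e^{-kq/2}$. The second follows from $f(N)/2\le f(N+1)\le\epsilon$. For the third, $1-q\ge e^{-\omega}$ gives $e^{-(\rho+1)}\le(1-q)^{N+1}\le\epsilon$. In particular, $\rho\ge1$.

Set $r:=\lceil N/\sqrt\rho\,\rceil\le N$ and $\delta:=r/(4N)$. Define $c_j:=2/3$ for $j\le r$, $c_j:=1$ for $r<j\le N$, and $c_j:=0$ for $j>N$. Choose $h$ so that $s=1-\delta$.

Consider the $N$ pairs obtained by cyclically shifting the first $N$ entries of $c$. Their average has the same value of $s$, and its $N$ nonzero weights all equal $1-r/(3N)<s$. By (2), the average is violated whenever $Y=B$ and $B_1+\dots+B_N\le1$. This event has probability $f(N)>\epsilon$, so the average is not in $\mathcal C$. By convexity, at least one of the shifts is not in $\mathcal C$.

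All the shifts have the same value of $p$, which we now bound. Let
$$A_1:=\sum_{j\le r}Y_j,\qquad A_2:=\sum_{r<j\le N}Y_j,$$
so that violation means $\tfrac23A_1+A_2<1-\delta$. We use the inequalities $\prod_j(1-Y_j)\ge1-\sum_jY_j$ and $\mathbf E[1-Y_j]\le1-q$.

If violation occurs with $A_1\le1/2$, then $\prod_{j\le N}(1-Y_j)\ge\delta/2$. By Markov's inequality, this has probability at most $(2/\delta)(1-q)^N$.

If violation occurs with $A_1>1/2$, then $A_2<2/3$ and $A_1<3/2$. These two events are independent. Markov's inequality and Lemma 1 give
$$\Pr\{A_2<2/3\}\le3(1-q)^{N-r},$$
$$\Pr\{A_1<3/2\}\le2\,\mathbf E[(2-A_1)_+]\le2(1-q)^r(2+r\omega).$$

Adding the two cases, and using $N/r\le\sqrt\rho$, $r\omega\le\sqrt\rho+1$, and (9), we obtain
$$p\le(1-q)^N\Big(\frac{8N}r+12+6r\omega\Big)\le2\epsilon\,\frac{14\sqrt\rho+18}{1+\rho}\le\frac{54\,\epsilon}{\sqrt{1+\rho}}\le\frac{54\,\epsilon}{\sqrt L}.\qquad\square$$

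**Remark 1.** Theorem 2 concerns a set chosen once for all solutions. It does not prevent a set tuned to one particular model from being exact for that model.

### 4.2. Bounded and symmetric parameters

The distribution constructed in Lemma 4 is not symmetric, and the square root is indeed lost for $\mathcal P_{\rm sym}$. The lower bound below uses the extremal configuration in the problem of Manickam and Miklós (1988), together with the diameter argument of Dzindzalieta et al. (2012).

**Theorem 3.** *For the class $\mathcal P_{\rm sym}$, the set $U_\epsilon$ with $\mu=0$ is $\epsilon$-safe and has gap at most $2060\ln(4000/\epsilon)$. If $\epsilon\le e^{-2}$ and $n\ge4\ln(2/\epsilon)$, every convex $\epsilon$-safe set has gap at least $\frac18\log_2(1/\epsilon)$.*

*Proof.* Safety follows from $\mathcal P_{\rm sym}\subset\mathcal P_0$. The distribution $Y=B$ is symmetric, so $p\ge F(s)$. A rejected pair has $Q\ge\epsilon$, and (5) gives the upper bound.

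For the lower bound, take $N$ as in Theorem 2 with $q=1/2$. Then $f(N)=(N+1)2^{-N}$, $N\ge2$, and $N+1\ge\log_2(1/\epsilon)$. Let $c$ have $N-1$ entries equal to $1$, followed by zeros, and let $h=N-3$, so that $s=1$. Averaging the cyclic shifts of the first $N$ entries gives weights $(N-1)/N<s$. As before, one of the shifts must be rejected.

To bound $p$, write $\xi_j=|\xi_j|\eta_j$ in distribution, with independent fair signs $\eta_j$, and condition on the magnitudes. If two sign vectors $\eta,\eta'\in\{\pm1\}^{N-1}$ both cause violation, then
$$\sum_{j<N}|\xi_j|\,\frac{\eta_j+\eta_j'}2>N-3 .$$
They must therefore agree in at least $N-2$ coordinates. The cube contains no three pairwise adjacent vertices, so at most two sign vectors cause violation. Hence
$$p\le4\cdot2^{-N}=\frac{4f(N)}{N+1}\le\frac{8\epsilon}{\log_2(1/\epsilon)}.\qquad\square$$

**Remark 2.** The set $U_\epsilon$ makes no use of symmetry, yet it is order-optimal for $\mathcal P_{\rm sym}$ as well.

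## 5. *A Posteriori* Bounds

For bounded means, Guzman et al. (2016) gave the *a posteriori* Chernoff bound
$$\inf_{\theta>0}e^{-\theta h}\prod_j\big(\cosh(\theta w_j)+\mu_j\sinh(\theta w_j)\big)=\inf_{\theta>0}\mathbf E\big[e^{\theta(s-Z)}\big]. \tag{GMF4}$$
For $\mu=0$, it reduces to the bound of Paschalidis et al. (2008). Bound (Q) is never larger: take $t=s+1/\theta$ and use $(1+y)_+\le e^y$. The preceding results determine the worst-case accuracy of (Q).

**Theorem 4.** *For the class $\mathcal P_\mu$ and every solution with $h<\|c\|_1$,*
$$\frac{Q}{600\sqrt{\ln(4000/Q)}}\le p\le Q .$$
*For no common value of the $\mu_j$ does $Q\le\psi(\ln(1/Q))\,p$ hold for all $n$ and all such solutions with a nondecreasing function $\psi(y)=o(\sqrt y)$.*

*Proof.* The inequalities are Lemma 1 and (6). The proof of Theorem 2, applied to $U_\epsilon$, produces a pair with $Q\ge\epsilon$ and $p\le54\epsilon/\sqrt L$. Such a function would then satisfy $\psi(L)\ge\sqrt L/54$ for all $L\ge2$, a contradiction. $\square$

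The Chernoff bound does not reach this order.

**Theorem 5.** *Given that $\mu_j=\mu\in[0,1)$ for all $j$, that $\epsilon\le e^{-5}$, and that $n\ge4\ln(2/\epsilon)/(1-\mu)$, there is a pair $(c,h)$ for which* (GMF4) *exceeds $\epsilon$, although for the class $\mathcal P_\mu$*
$$p\le2e\,\epsilon\,\frac{\ln(L-2)}{L-2}.$$

*Proof.* Let $g(k):=k\omega(1-q)^k\le f(k)$. Since $g(\lceil1/\omega\rceil)\ge e^{-2}>e\epsilon$, there is a largest integer $N$ with $g(N)>e\epsilon$, and $\rho:=N\omega\ge1$. As in (9), $N\le n$ and $g(N)\le2e\epsilon$. Also $e^{-(\rho+1)}\le g(N+1)\le e\epsilon$, so $\rho\ge L-2\ge3$.

Let $c$ have $N$ entries equal to $1$ and all others zero, and choose $h$ so that $s=1-1/\ln\rho\in(0,1)$. For every $\theta>0$,
$$\mathbf E\big[e^{\theta(s-Z)}\big]\ge(1-q)^Ne^{\theta s}(1+\rho e^{-\theta})\overset{1}{\ge}(1-q)^N\rho^{\,s}=\frac{g(N)}e>\epsilon,$$
where relation 1 uses $1+y\ge y^s$. On the other hand, violation implies $\prod_{j\le N}(1-Y_j)>1/\ln\rho$. Markov's inequality gives
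$$p\le(1-q)^N\ln\rho=g(N)\,\frac{\ln\rho}{\rho}.$$
The result follows because $\ln y/y$ decreases for $y\ge e$. $\square$

In particular, this loss affects every procedure that accepts a solution only after certifying it with (GMF4), however the uncertainty set is resized.

## 6. Implementation

The definition of $U_\epsilon$ involves $2^n$ variables, but they need not be enumerated. If the $w_j$ are integers, the distribution of $Z$ is obtained by $n$ convolutions, using $O(n(1+\|c\|_1))$ arithmetic operations. The value $\sigma_{U_\epsilon}(c)$ is then an upper-tail average. The ratio in (Q) is monotone between consecutive atoms of $Z$, so $Q$ is the minimum of $1$ and the values of that ratio at the atoms above $s$.

Repeating the convolution with coordinate $j$ omitted gives $\mathbf E[D\eta_j]$ for the optimal $D$. This yields the maximizing point in the proof of Theorem 1, and hence a separating cut whenever $(c,h)$ is rejected. The procedure is pseudo-polynomial. We do not claim a compact linear formulation.

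## 7. Comparisons of uncertainty sets

The five sets studied by Guzman et al. (2016) are the box $\|\xi\|_\infty\le\Psi$, the ellipsoid $\|\xi\|_2\le\Omega$, the polyhedron $\|\xi\|_1\le\Gamma$, and the intersections of the last two with $[-1,1]^n$. In high dimension, no improvement in their calibration can make their gap logarithmic.

**Proposition 1.** *Consider $\mathcal P_0$ or $\mathcal P_{\rm sym}$. Let $\epsilon<1/2$, let $z_\epsilon$ be the upper $\epsilon$-quantile of the standard normal distribution, and let $k$ be a positive integer with $k<z_\epsilon^2$. For all sufficiently large $n$, every $\epsilon$-safe set $U$ of one of the five types satisfies $\kappa(U)\ge\epsilon2^k$.*

*Proof.* Choose $z\in(\sqrt k,z_\epsilon)$. By the central limit theorem, a sum of $n$ fair signs exceeds $z\sqrt n$ with probability greater than $\epsilon$ when $n$ is large. Safety therefore requires $\sigma_U(1,\dots,1)>z\sqrt n$. For the ellipsoidal types, this gives $\Omega>\sqrt k$. For the polyhedral types, it gives $\Gamma>k$ once $n\ge k$. For the box, a single fair sign shows that $\Psi\ge1$.

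In every case, $U$ contains the vector $u$ with $k$ entries equal to $1$ and all others zero. The pair $(u,k-2\delta)$ is thus rejected for every $\delta\in(0,1)$. Its violation implies $\prod_{j\le k}(1-Y_j)>1-\delta$, so $p\le2^{-k}/(1-\delta)$. Letting $\delta\to0$ completes the proof. $\square$

Since $z_\epsilon^2=(2-o(1))L$ and $2\ln2-1>0.38$, these gaps exceed $\epsilon^{-0.38}$ for small $\epsilon$ and sufficiently large $n$. Table 1 collects the results.

**Table 1.** Gap for small $\epsilon$ and $n$ sufficiently large in terms of $\epsilon$ and $\mu$.

| Acceptance rule | Class | Gap |
|---|---|---|
| Any safe set of the five norm-based types | $\mathcal P_0$ or $\mathcal P_{\rm sym}$ | at least $\epsilon^{-0.38}$ |
| (GMF4) at most $\epsilon$ | $\mathcal P_\mu$, common $\mu$ | at least of order $L/\ln L$ |
| $U_\epsilon$, and the best safe convex set | $\mathcal P_\mu$, common $\mu$ | $\Theta(\sqrt L)$ |
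| $U_\epsilon$, and the best safe convex set | $\mathcal P_{\rm sym}$ | $\Theta(L)$ |

## 8. Conclusions

Consider one linear constraint with sufficiently many independent bounded parameters, whose means are known or subject to a common bound. The smallest gap between an *a priori* guarantee and the exact *a posteriori* probability then has order $\sqrt{\ln(1/\epsilon)}$. The CVaR set attains this order, and its upper bound also holds for unequal bounds on the means. Under symmetry, the optimal order is $\ln(1/\epsilon)$.

The constants were not optimized, and the gap estimates are not numerically informative at customary levels such as $\epsilon=0.05$. The safety of $U_\epsilon$ does not depend on them. The sharp constants and the corresponding question for joint constraints are not settled here.
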